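# A SHORT CONVERGENCE PROOF FOR A PROJECTED VARIABLE METRIC ALGORITHM FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the superlinear convergence theorem of Zhu, Fang and Zhang for mathematical programs with equilibrium constraints. It assumes $C^2$ data, uniformly bounded and positive definite metrics, one regular KKT accumulation point with second order sufficiency, the projected Dennis–Moré condition, and a smoothing parameter that is negligible relative to the search direction. It uses no global convergence theory. We also show that their global convergence theorem is false as printed. Under its hypotheses, the conclusion holds exactly when every accumulation point is regular.

2000 Mathematics Subject Classification: 90C30, 65K05.

Keywords and phrases: equilibrium constraints, projected variable metric algorithm, global convergence, superlinear convergence.

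## 1. Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\min f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge 0, \tag{1.1}$$

where $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$.

Fukushima, Luo and Pang [7] treated linear complementarity constraints by smoothing and sequential quadratic programming. Zhu, Fang and Zhang [14] combined smoothing with a projected variable metric direction for (1.1). They stated a global convergence theorem and, as their final result, a superlinear convergence theorem. Related methods are studied in [5, 13], and a recent local theory for a full-step method is given in [11].

The analysis in [14] follows the customary order: global convergence, convergence of the whole sequence, acceptance of the unit step, and finally the rate. Several stages are omitted there or referred to other papers. The second stage is usually obtained from isolation of the limit point and vanishing steps, as in [10].

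We reverse this order and begin with the rate estimate, which holds along any subsequence tending to the solution $z^*$. It shows that near $z^*$ no step of the algorithm, whatever its length, increases the distance to $z^*$. Hence the whole sequence converges. The same estimate gives the unit step by one Taylor expansion. The superlinear theorem therefore needs no global theorem, no isolation argument and no bound on the step lengths. Two hypotheses of [14], boundedness of the iterates and convergence of the metrics, are not used.

The individual tools are classical. The line search is Han's [8], and second order corrections go back to Mayne and Polak [9]. The computation in Lemma 4.1 is that of Boggs, Tolle and Wang [1], for which Stoer and Tapia [12] gave a short derivation. Here it is done along subsequences and with a smoothing error. That a superlinear step gains half of the linearly predicted decrease is known from unconstrained optimization [4, 6]; see [2] for unit steps with exact penalties. Our simplification lies in the order of the argument. None of these results is used without proof.

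Two statements of [14] need care.

* Its global theorem tacitly uses nondegeneracy and full rank of the constraint Jacobian at all accumulation points, including infeasible ones. We prove the theorem under this condition, show that the condition is necessary, and give a counterexample without it.
* Its rule of halving the smoothing parameter is incompatible with the hypotheses of its superlinear theorem (Remark 4.1). We therefore allow any positive parameters decreasing to zero, which includes that rule.

## 2. Preliminaries, Reformulation and Algorithm

Write $z=(x,y,w)\in R^{n+2m}$, regard $f$ as a function of $z$, and put $g=\nabla f$. For $\mu\ge0$ define

$$\varphi(a,b,\mu)=a+b-\sqrt{a^2+b^2+2\mu},$$

$$H(z,\mu)=\big(F(x,y)-w,\ \varphi(y_1,w_1,\mu),\dots,\varphi(y_m,w_m,\mu)\big).$$

The function $\varphi$ vanishes exactly when $a,b\ge0$ and $ab=\mu$. So (1.1) is equivalent to

$$\min f(z)\quad\text{s.t.}\quad H(z,0)=0. \tag{2.1}$$

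Let $h_1,\dots,h_{2m}$ be the components of $H$, and let $A(z,\mu)$ have columns $\nabla_zh_j(z,\mu)$. The merit function is $G_c(z,\mu)=f(z)+c\|H(z,\mu)\|_1$.

A point $z$ is *nondegenerate* if $(y_i,w_i)\ne(0,0)$ for all $i$, which is the condition for $A(z,0)$ to exist. It is *regular* if, in addition, $A(z,0)$ has rank $2m$. We call $(z^*,v^*)$ a *KKT pair* if $z^*$ is nondegenerate and

$$H(z^*,0)=0,\qquad g(z^*)+A(z^*,0)v^*=0.$$

Such a point $z^*$ is stationary for the MPEC. Indeed, at $z^*$ we have $\nabla_z\varphi(y_i,w_i,0)=\nabla_z(y_iw_i)/(y_i^*+w_i^*)$. Thus $g(z^*)$ is a linear combination of the gradients of $F_i-w_i$ and $y_iw_i$, which is the stationarity condition (2.3) of [14].

The standing assumptions are as follows.

**H 2.1.** $f$ and $F$ are of class $C^2$.

**H 2.2.** Every nondegenerate feasible point of (2.1) is regular.

If $z$ is nondegenerate, then $H$ is $C^2$ jointly in both arguments near $(z,0)$. We use this repeatedly.

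We now restate the algorithm of [14], with the abbreviations

$$g_k=g(z^k),\quad H_k=H(z^k,\mu_k),\quad A_k=A(z^k,\mu_k),\quad Q_k=(A_k^TB_kA_k)^{-1}.$$

**Algorithm A:**

**Step 1.** Fix $\tau\in(2,3)$, $\alpha\in(0,\frac12)$ and $\varepsilon,c_0,\mu_1>0$. Take a point $z^1$ and a symmetric positive definite matrix $B_1$. Put $k=1$.

**Step 2.** Compute

$$v^k=Q_k(H_k-A_k^TB_kg_k),\qquad d^k=-B_k(g_k+A_kv^k). \tag{2.2}$$

If $d^k=0$, either stop or reduce $\mu_k$ and repeat this step.

**Step 3.** Let $r_k=c_0+\max\{|v_j^k|:h_j(z^k,\mu_k)\ne0\}$, an empty maximum being $0$. Put $c_k=c_{k-1}$ if $c_{k-1}>r_k$, and $c_k=\max\{r_k,c_{k-1}+\varepsilon\}$ otherwise. Let $\Delta_k$ be the directional derivative of $G_{c_k}(\cdot,\mu_k)$ at $z^k$ along $d^k$.

**Step 4.** With $\mathbf 1=(1,\dots,1)^T$, compute

$$s^k=-B_kA_kQ_k\big(\|d^k\|^\tau\mathbf 1+H(z^k+d^k,\mu_k)\big). \tag{2.3}$$

If

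$$G_{c_k}(z^k+d^k+s^k,\mu_k)\le G_{c_k}(z^k,\mu_k)+\alpha\Delta_k, \tag{2.4}$$

put $\lambda_k=1$ and $z^{k+1}=z^k+d^k+s^k$, and go to Step 6.

**Step 5.** Put $z^{k+1}=z^k+\lambda_kd^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with

$$G_{c_k}(z^k+\lambda d^k,\mu_k)\le G_{c_k}(z^k,\mu_k)+\alpha\lambda\Delta_k. \tag{2.5}$$

**Step 6.** Choose $\mu_{k+1}\in(0,\mu_k]$ and a symmetric positive definite $B_{k+1}$. Increase $k$ and return to Step 2.

We consider infinite runs with $\mu_k\to0$. In particular, each $A_k$ has rank $2m$ and each $d^k$ is nonzero. In [14] the parameter is halved at every iteration. As in the analysis given there, the same value $\mu_k$ serves for the direction and for the line search.

Formula (2.2) gives the unique solution of

$$B_k^{-1}d^k+A_kv^k=-g_k,\qquad A_k^Td^k=-H_k. \tag{2.6}$$

**Lemma 2.1.** *We have*

$$\Delta_k=g_k^Td^k-c_k\|H_k\|_1\le-(d^k)^TB_k^{-1}d^k. \tag{2.7}$$

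*If $\{v^k\}$ is bounded, then $c_k$ is eventually constant.*

**Proof.** By (2.6), $H(z^k+\lambda d^k,\mu_k)=(1-\lambda)H_k+o(\lambda)$, which gives the equality. Also $g_k^Td^k=-(d^k)^TB_k^{-1}d^k+(v^k)^TH_k$, and $c_k\ge r_k$ gives $(v^k)^TH_k\le c_k\|H_k\|_1$.

The penalty changes only when $c_{k-1}\le r_k$, and then it grows by at least $\varepsilon$. If $\{r_k\}$ is bounded, this happens finitely often. ∎

In particular $\Delta_k<0$, so Step 5 terminates.

## 3. Global Convergence of the Algorithm

From this section only the following assumption is needed in Section 4.

**H 3.1.** The eigenvalues of all $B_k$ lie in a fixed interval $[a_1,b_1]$ with $a_1>0$.

Together with (2.7), it gives

$$\Delta_k\le-\|d^k\|^2/b_1. \tag{3.1}$$

**Theorem 3.1.** *Assume* H 2.1, H 2.2 *and* H 3.1, *and let $\{z^k\}$ be bounded. Then all its accumulation points are KKT points of* (2.1) *if and only if all of them are regular.*

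**Proof.** KKT points are regular by H 2.2. Conversely, suppose that the compact set $Z$ of accumulation points consists of regular points. On some compact neighborhood of $Z\times\{0\}$, the map $H$ is $C^2$ and $A$ has full rank. Since $(z^k,\mu_k)$ approaches $Z\times\{0\}$, the sequences $Q_k,v^k,d^k$ are bounded. By Lemma 2.1, $c_k=c$ for large $k$.

By Taylor's formula and (2.6), there are $C>0$ and $\lambda_0\in(0,1]$ such that, for all large $k$,

$$G_c(z^k+\lambda d^k,\mu_k)\le G_c(z^k,\mu_k)+\lambda\Delta_k+C\lambda^2\|d^k\|^2\qquad(0\le\lambda\le\lambda_0).$$

In view of (3.1), test (2.5) holds whenever $\lambda\le\min\{\lambda_0,(1-\alpha)/(Cb_1)\}$. Hence $\lambda_k\ge\bar\lambda$ for a constant $\bar\lambda>0$.

Concavity of the square root gives

$$|\varphi(a,b,\mu_{k+1})-\varphi(a,b,\mu_k)|\le\sqrt{2\mu_k}-\sqrt{2\mu_{k+1}}. \tag{3.2}$$

So, whichever of Steps 4 and 5 is used, $\Psi_k=G_c(z^k,\mu_k)+cm\sqrt{2\mu_k}$ satisfies

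$$\Psi_{k+1}\le\Psi_k-\alpha\bar\lambda\|d^k\|^2/b_1$$

for large $k$. As $\Psi_k\ge f(z^k)$ is bounded below, $d^k\to0$. Given $z^*\in Z$, pass to the limit in (2.6) along a subsequence on which $z^k\to z^*$ and $v^k$ converges. This gives the KKT conditions. ∎

Theorem 3.1 of [14] asserts the KKT property without the regularity condition, although formula (3.1) of that paper relies on it. The next example shows that the condition cannot be omitted. Failures of Newton-type methods at singular points are studied in [3].

**Example 3.1.** Let $n=2$, $m=1$, $f=0$ and $F=-1-\|x\|^2-y^2$. There is no feasible point, hence no KKT point, and H 2.2 holds trivially. The rank assumption of [14] is imposed on the set $\{w=F,\ wy=0\}$. It holds too, because there $y=0$ and $w\neq0$, and the columns $(-2x,0,-1)$ and $(0,1,\partial_b\varphi)$ of $A$ are independent.

Start with $x^1\ne0$, take $\mu_{k+1}=\mu_k/2$, and let $B_k=\operatorname{diag}(D_k,I_2)$. Here $D_k$ is one of

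$$\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad\begin{pmatrix}2&1\\1&2\end{pmatrix},$$

chosen so that $x^k$ is not an eigenvector of $D_k$. This is possible because the two matrices have no common eigenvector.

If $x^k\ne0$, then $A_k$ has rank $2$, since $\partial_a\varphi>0$ for $\mu_k>0$. Also $H_k\ne0$, since $F<0$, and so $d^k\ne0$. Both $d^k$ and $s^k$ lie in the range of $B_kA_k$. Thus $x^{k+1}=x^k+t_kD_kx^k$ for some scalar $t_k$, and $x^{k+1}\ne0$. The run is therefore infinite.

Since $f=0$, the line search and (3.2) show that $\|H_k\|_1+\sqrt{2\mu_k}$ is nonincreasing. From $\varphi(y,w,\mu)\le w$ we get

$$\|H\|_1\ge(w-F)-\varphi\ge1+\|x\|^2+y^2,\qquad |w|\le|F|+\|H\|_1.$$

So $\{z^k\}$ is bounded. All hypotheses of the global theorem in [14] hold, but no accumulation point is a KKT point.

## 4. Superlinear Convergence

For a KKT pair $(z^*,v^*)$, put

$$\ell(z,\mu)=f(z)+(v^*)^TH(z,\mu),\qquad W=\nabla^2_{zz}\ell(z^*,0),\qquad A_*=A(z^*,0).$$

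Let $W_k$ be the Hessian of $f+(v^k)^TH(\cdot,\mu_k)$ at $z^k$. Let $P_k$ and $P_*$ be the orthogonal projectors onto $\ker A_k^T$ and $\ker A_*^T$. The remaining assumptions are those of [14], without its requirement that $B_k$ converge.

**H 4.1.** $(z^*,v^*)$ is a KKT pair, $z^*$ is an accumulation point of $\{z^k\}$, and $W$ is positive definite on $\ker A_*^T$.

**H 4.2.** $\|P_k(B_k^{-1}-W_k)d^k\|=o(\|d^k\|)$.

In both lemmas below we assume H 2.1–H 4.2 and $\mu_k=o(\|d^k\|)$. We write $e^k=z^k-z^*$ and $\nabla\ell_k=\nabla_z\ell(z^k,\mu_k)$.

**Lemma 4.1.** *Along any subsequence on which $e^k\to0$, we have $v^k\to v^*$ and*

$$e^k+d^k=o(\|e^k\|),\qquad s^k=O(\|d^k\|^2),\qquad \nabla\ell_k=-Wd^k+o(\|d^k\|). \tag{4.1}$$

**Proof.** By H 2.2, $z^*$ is regular. Along the subsequence, therefore, $A_k\to A_*$, $P_k\to P_*$, and $Q_k$ is bounded. Expansion at $(z^*,0)$ gives

$$\nabla\ell_k=We^k+o(\|e^k\|)+O(\mu_k),\qquad H_k=A_*^Te^k+o(\|e^k\|)+O(\mu_k). \tag{4.2}$$

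Rewrite (2.6) as

$$B_k^{-1}d^k+A_k(v^k-v^*)=-\nabla\ell_k,\qquad A_k^Td^k=-H_k. \tag{4.3}$$

Solving this system as in (2.2) gives $\|d^k\|+\|v^k-v^*\|=O(\|e^k\|+\mu_k)$. Thus $v^k\to v^*$ and $W_k\to W$. Since $\mu_k=o(\|d^k\|)$, we also get $d^k=O(\|e^k\|)$ and $\mu_k=o(\|e^k\|)$.

Multiply the first equation of (4.3) by $P_k$, which annihilates $A_k$. By H 4.2 and (4.2), the two equations become

$$P_*W(e^k+d^k)=o(\|e^k\|),\qquad A_*^T(e^k+d^k)=o(\|e^k\|).$$

The linear map $u\mapsto(P_*Wu,A_*^Tu)$ is injective: a vector $u$ in its kernel satisfies $u\in\ker A_*^T$ and $u^TWu=0$, so $u=0$. Hence $e^k+d^k=o(\|e^k\|)$.

In particular $\|d^k\|/\|e^k\|\to1$, and (4.2) gives the formula for $\nabla\ell_k$. Finally, $H_k+A_k^Td^k=0$ gives $H(z^k+d^k,\mu_k)=O(\|d^k\|^2)$, so $s^k=O(\|d^k\|^2)$ by (2.3). ∎

**Lemma 4.2.** *The whole sequence $\{z^k\}$ converges to $z^*$.*

**Proof.** There are $\delta>0$ and $k_0$ such that

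$$k\ge k_0,\quad\|e^k\|\le\delta\quad\Longrightarrow\quad\|e^{k+1}\|\le\|e^k\|.$$

Otherwise there is a subsequence along which $e^k\to0$ and $\|e^{k+1}\|>\|e^k\|$. But $e^{k+1}$ equals either

$$(e^k+d^k)+s^k\qquad\text{or}\qquad(1-\lambda_k)e^k+\lambda_k(e^k+d^k).$$

By (4.1), both vectors eventually have norm at most $\|e^k\|$ along this subsequence, a contradiction.

As $z^*$ is an accumulation point, $\|e^k\|\le\delta$ for some $k\ge k_0$. From that index on, $\|e^k\|$ is nonincreasing and has a subsequence tending to zero. ∎

**Theorem 4.1.** *Assume* H 2.1, H 2.2, H 3.1, H 4.1, H 4.2 *and $\mu_k=o(\|d^k\|)$. Then $z^{k+1}=z^k+d^k+s^k$ for all large $k$, and $\{z^k\}$ converges to the stationary point $z^*$ with*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|).$$

**Proof.** By Lemma 4.2, Lemma 4.1 applies to the whole sequence. Thus $v^k\to v^*$, and $c_k=c$ for large $k$ by Lemma 2.1. Put $q^k=d^k+s^k$. Since $e^k+q^k=o(\|e^k\|)$, it suffices to verify (2.4) for large $k$.

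Let $\pi_k=c\|H_k\|_1-(v^*)^TH_k$. For large $k$, we have $|v_j^*|\le|v_j^k|+c_0\le c$ whenever $h_j(z^k,\mu_k)\ne0$, so $\pi_k\ge0$. By the definitions, (2.6) and (2.7),

$$G_c(z^k,\mu_k)=\ell(z^k,\mu_k)+\pi_k,\qquad\nabla\ell_k^Td^k=\Delta_k+\pi_k.$$

By (2.3), (4.1) and $\tau>2$,

$$H(z^k+q^k,\mu_k)=H(z^k+d^k,\mu_k)+A_k^Ts^k+O(\|d^k\|^3)=-\|d^k\|^\tau\mathbf 1+O(\|d^k\|^3)=o(\|d^k\|^2).$$

So $G_c$ and $\ell$ differ by $o(\|d^k\|^2)$ at $(z^k+q^k,\mu_k)$. Taylor's formula for $\ell$ and (4.1) now give

$$\begin{aligned}
G_c(z^k+q^k,\mu_k)-G_c(z^k,\mu_k)
&=\nabla\ell_k^Tq^k+\tfrac12(q^k)^TWq^k-\pi_k+o(\|d^k\|^2)\\
&=\tfrac12\nabla\ell_k^Td^k-\pi_k+o(\|d^k\|^2)\\
&\le\tfrac12\Delta_k+o(\|d^k\|^2).
\end{aligned}$$

By (3.1) and $\alpha<\frac12$, the last expression is at most $\alpha\Delta_k$ for large $k$. ∎

**Remark 4.1.** Theorem 4.1 contains Theorem 4.1 of [14]. Its conclusion and (4.1) give $\|d^{k+1}\|/\|d^k\|\to0$. If $\mu_{k+1}=\mu_k/2$ for all large $k$, as in [14], then $\mu_k/\|d^k\|\to\infty$. So under that rule the hypotheses can never all hold, and the freedom in Step 6 is essential.

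The condition $\mu_k=o(\|d^k\|)$ can be enforced as follows. Start from $\mu_k=\mu_{k-1}/2$, and keep halving $\mu_k$ until $A_k$ has full rank and the recomputed direction satisfies $\mu_k\le\|d^k\|/k$. This loop is finite whenever $z^k$ is regular and not a KKT point, because the direction then has a nonzero limit as $\mu_k\to0$.

## References

[1] P. T. Boggs, J. W. Tolle and P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, SIAM Journal on Control and Optimization 20 (1982), 161-171.

[2] J. F. Bonnans, Asymptotic admissibility of the unit stepsize in exact penalty methods, SIAM Journal on Control and Optimization 27 (1989), 631-641.

[3] R. H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, Mathematical Programming 99 (2004), 127-148.

[4] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, Mathematics of Computation 28 (1974), 549-560.

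[5] F. Duan and L. Fan, Superlinear convergence of a smooth approximation method for mathematical programs with nonlinear complementarity constraints, Numerical Mathematics: Theory, Methods and Applications 3 (2010), 367-386.

[6] F. Facchinei, Minimization of SC¹ functions and the Maratos effect, Operations Research Letters 17 (1995), 131-137.

[7] M. Fukushima, Z. Q. Luo and J. S. Pang, A globally convergent sequential quadratic programming algorithm for mathematical programs with linear complementarity constraints, Computational Optimization and Applications 10 (1998), 5-34.

[8] S. P. Han, A globally convergent method for nonlinear programming, Journal of Optimization Theory and Applications 22 (1977), 297-309.

[9] D. Q. Mayne and E. Polak, A superlinearly convergent algorithm for constrained optimization problems, Mathematical Programming Study 16 (1982), 45-61.

[10] J. J. Moré and D. C. Sorensen, Computing a trust region step, SIAM Journal on Scientific and Statistical Computing 4 (1983), 553-572.

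[11] A. Nurkanović, Local convergence results for sequential quadratic programming with complementarity constraints, arXiv:2604.18192 (2026).

[12] J. Stoer and R. A. Tapia, On the characterization of q-superlinear convergence of quasi-Newton methods for constrained optimization, Mathematics of Computation 49 (1987), 581-584.

[13] M. Xu, J. J. Ye and L. Zhang, Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs, arXiv:1403.1636 (2014).

[14] Z. Zhu, M. Fang and C. Zhang, A project variable metric algorithm for mathematical programs with equilibrium constraints, Journal of Mathematical Sciences: Advances and Applications 1(3) (2008), 521-532.
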